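\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\renewcommand{\d}{\,{\rm d}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{Limits of consistency for\\ randomized integration methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hofstadler and Rudolf showed that a linear, monotone and unbiased integration method which is consistent on $L^2$ is consistent on $L^1$. We show that without monotonicity this fails for a classical estimator, and we determine by how much. The trigonometric Ermakov--Zolotukhin rule of degree $n$ on $[0,1]$ is linear, unbiased and consistent on $L^2$. For $1\le p<2$ its worst case mean error on the unit ball of $L^p$ is $n^{(2-p)^2/(4p)+o(1)}$, and it diverges in probability for one integrand lying in all these spaces.
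For linear, monotone and unbiased methods with a variance bound of order $1/n$, we prove that the median of an odd number $k\ge3$ of runs converges almost surely on a Lorentz space containing $L^{1+2/(k+1)}$. This integrability condition is optimal for every such method with non-negative weights and $O(n)$ nodes, if the runs for different $n$ are independent.
\end{abstract}

\textbf{Classification:} 65C05; 65D30; 60B20.

\section{Introduction}

We study the approximation of
\[
I(f)=\int_{[0,1]^d}f(x)\d x
\]
when nothing is known about $f$ except its integrability. A randomized integration method $(S_n)_{n\in\N}$ assigns random variables $S_nf$ to each $f\in L^1[0,1]^d$. As in \cite{HR} it is called
\begin{itemize}
\item[1)] linear, if $f\mapsto S_nf$ is linear up to null sets,
\item[2)] monotone, if $|S_nf|\le S_n|f|$ almost surely,
\item[3)] unbiased, if $\E[S_nf]=I(f)$.
\end{itemize}
Hofstadler and Rudolf \cite{HR} prove two results on methods with all three properties. First, convergence in probability of $S_nf$ to $I(f)$ on a dense set of integrands, for instance on $L^2$, implies convergence in mean on $L^1$. Second, if
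\begin{equation}\label{eq:var}
\operatorname{Var}[S_nf]\le\frac{c\,\norm{f}_2^2}{n}\qquad\text{for all }f\in L^2[0,1]^d,\ n\in\N,
\end{equation}
then the median of an odd number $k>2/(p-1)$ of independent runs converges almost surely for $f\in L^p$, $1<p<2$. We ask how far these results can be improved.

For a quadrature rule, monotonicity means that the weights are non-negative. One might hope that an unbiased rule with signed weights which is consistent on $L^2$ stays so at least for some $p<2$. Our example is the interpolatory rule of Ermakov and Zolotukhin \cite{EZ} for trigonometric polynomials of degree $n$ on $[0,1]$. It is linear and unbiased, and its variance tends to zero for every $f\in L^2$. Theorem~\ref{thm:EZ} shows that
\begin{equation}\label{eq:rate}
\sup_{\norm f_p\le1}\E|S_nf-I(f)|=n^{\gamma(p)+o(1)},\qquad \gamma(p)=\frac{(2-p)^2}{4p},\qquad 1\le p<2.
\end{equation}
The growth is caused neither by rare events nor by integrands that change with $n$: every smaller exponent is attained by a fixed $f\in L^p$ with probability tending to one.

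For the median of $k\ge3$ runs, Theorem~\ref{thm:median} improves the condition $p>1+2/k$ to $p\ge1+2/(k+1)$, and further to a Lorentz condition. It also gives a matching lower bound for every linear, unbiased rule with \eqref{eq:var}, non-negative weights and $O(n)$ nodes, provided that the runs for different $n$ are independent. For three runs the threshold is $p=3/2$, whereas \cite{HR} requires $p>5/3$.

Let us relate this to earlier work. For deterministic rules, the connection between the size of the weights and divergence goes back to P\'olya \cite{Polya}. The variance of the Ermakov--Zolotukhin rule on $L^2$ is computed in \cite{EZ}. Gautier, Bardenet and Valko \cite{GBV} revisit it by means of determinantal point processes and point out that the weights need not be non-negative. Error bounds in reproducing kernel Hilbert spaces are given in \cite{Belhadji}, and large outliers are observed numerically, for Hermite polynomials, in \cite{Baskerville}. We know of no earlier result on consistency of this rule below $L^2$.

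Our proof of \eqref{eq:rate} uses that the nodes are the eigenangles of a random unitary matrix. The exponent is suggested by the negative moments of the derivative of its characteristic polynomial \cite{HKO}. The upper bound follows the idea of Stein's interpolation of analytic families \cite{Stein56}. The lower bound rests on the Killip--Nenciu model \cite{KN} and on a theorem of Lambert \cite{Lambert}. It also needs an anti-concentration bound for linear functionals of the characteristic polynomial. For single coefficients, sharp bounds of this kind are due to Najnudel, Paquette and Simm \cite{NPS}. Bad integrands are then chosen at random, in the spirit of \cite{Stein61}.

For one run of classical Monte Carlo with a fresh sample for each $n$, almost sure convergence is equivalent to $f\in L^2$ by the theorem of Hsu, Robbins and Erd\H{o}s \cite{HsuRobbins,Erdos}. Theorem~\ref{thm:median} is a counterpart for medians of general methods. It uses truncation and the effect of a single large function value, as in \cite{Erdos,BK}.

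Section~\ref{sec:EZ} treats the Ermakov--Zolotukhin rule and Section~\ref{sec:median} the median. The facts on random matrices that we use are stated in the appendix.

\section{Divergence in mean and in probability}\label{sec:EZ}

In this section $d=1$, and we identify $[0,1]$ with $\mathbb R/\mathbb Z$. Let $e_k(x)=e^{2\pi ikx}$ and $N=2n+1$. The nodes $X_1,\dots,X_N$ have the joint density
\[
\frac1{N!}\big|\det(e_k(x_j))_{|k|\le n,\,1\le j\le N}\big|^2=\frac1{N!}\prod_{j<l}|e_1(x_j)-e_1(x_l)|^2 .
\]
The Ermakov--Zolotukhin rule $S_nf=\sum_{j=1}^Nw_jf(X_j)$ is the integral of the trigonometric polynomial of degree at most $n$ that interpolates $f$ at the nodes. The weights $w=(w_1,\dots,w_N)$ are real and sum to one.

\begin{thm}\label{thm:EZ}
The method $(S_n)_{n\in\N}$ is linear and unbiased on $L^1[0,1]$, and $\operatorname{Var}[S_nf]\to0$ for $f\in L^2[0,1]$. Moreover, the following holds.
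\begin{itemize}
\item[(i)] For $p\in[1,2)$ there is $C<\infty$ such that for all $n\ge3$ and $f\in L^p[0,1]$,
\[
\E|S_nf-I(f)|\le C(\log n)^C\,n^{\gamma(p)}\norm f_p .
\]
\item[(ii)] For $p\in[1,2)$ and $0<s<\gamma(p)$ there is $f\in L^p[0,1]$ with
\[
\lim_{n\to\infty}\P[\,|S_nf-I(f)|>n^s\,]=1 .
\]
\item[(iii)] There is $f\in\bigcap_{p<2}L^p[0,1]$ such that $|S_nf|\to\infty$ in probability.
\end{itemize}
\end{thm}

We write $A\lesssim B$ if $A\le C(\log n)^CB$ for all large $n$, with $C$ depending only on $p$. ``With high probability'' means with probability tending to one.

Two observations are used repeatedly. A common translation of the nodes changes neither their distribution nor the weights. If $m_1,\dots,m_N$ are integrable functions of the nodes that are invariant under such translations, then averaging over the translation gives
\begin{equation}\label{eq:shift}
\E\sum_jm_jh(X_j)=I(h)\,\E\sum_jm_j,\qquad h\in L^1[0,1].
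\end{equation}
Next, let $M$ be the largest number of nodes in an interval of length $1/N$. Each such interval lies in one of $N$ fixed intervals of length $2/N$. Lemma~\ref{lem:CUE}(a) therefore gives $\P[M\ge l]\le N2^l/l!$, and
\begin{equation}\label{eq:M}
\E\, e^M\le e^{2e}N .
\end{equation}

The upper bound is based on an exact identity for the power sums $\sigma_k=\sum_je_k(X_j)$, $k\ne0$. At low frequencies, weighting by the squared error has the same effect as adding a node at $x$ and subtracting one at a uniformly distributed point $y$. Write $\sigma=(\sigma_k)_{k\neq0}$ and $e(x)=(e_k(x))_{k\ne0}$. The \emph{order} of a monomial $\sigma_{k_1}\cdots\sigma_{k_l}$ is $|k_1|+\dots+|k_l|$.

\begin{lem}\label{lem:identity}
Let $0\le R\le n$, let $T$ be a polynomial whose monomials have order at most $R$, and set
\[
T^*(x)=\int_0^1\E\,T(\sigma+e(x)-e(y))\d y .
\]
Let $h\in L^1$, and let $g,\tilde g\in L^2$ have vanishing Fourier coefficients for $|k|\le n+R$. Then
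\[
\E\Big[T(\sigma)\sum_jw_j^2h(X_j)\Big]=I(hT^*),\qquad
\E\big[T(\sigma)\,S_ng\,\overline{S_n\tilde g}\,\big]=I(g\overline{\tilde g}\,T^*).
\]
\end{lem}

\begin{proof}
Put $\omega=\exp(\sum_{0<|k|\le R}t_ke_k)$ and replace $T(\sigma)$ by the generating function $W=\exp(\sum t_k\sigma_k)=\prod_j\omega(X_j)$. Write $\equiv$ for equality of power series in $(t_k)$ up to monomials of order greater than $R$. The $l$-th Fourier coefficients of $\omega$ and $1/\omega$ are $\equiv0$ for $|l|>R$.

Let $\Gamma=(I(\omega e_a\overline{e_b}))_{|a|,|b|\le n}$, and let $\Gamma'$ arise by deleting row and column $0$. We use Andr\'eief's formula
\[
\frac1{N!}\int\det(\phi_a(x_j))\det(\tilde\phi_b(x_j))\d x=\det(I(\phi_a\tilde\phi_b)).
\]
It gives $\det\Gamma=\E W$. The row vector of the Fourier coefficients of $1/\omega$ with $|a|\le n$, multiplied by $\Gamma$, is $\equiv$ the $0$-th unit vector. Since $\Gamma$ is invertible as a power series,
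\[
\det\Gamma'=(\Gamma^{-1})_{00}\det\Gamma\equiv I(1/\omega)\,\E W .
\]
By Cramer's rule, $w_j\det(e_k(X_l))$ is the cofactor of the entry $e_0(X_j)$. Andr\'eief's formula for $N-1$ variables yields
\[
\E\Big[W\sum_jw_j^2h(X_j)\Big]=I(h\omega)\det\Gamma' .
\]
Likewise, $S_ng\cdot\det(e_k(X_l))$ is the determinant with $e_0$ replaced by $g$. Hence $\E[W S_ng\,\overline{S_n\tilde g}]$ is the determinant of $\Gamma$ with $e_0$ replaced by $g$ in the rows and by $\tilde g$ in the columns. The off-diagonal entries in row and column $0$ are $\equiv0$, so this determinant is $\equiv I(g\overline{\tilde g}\omega)\det\Gamma'$. Comparing coefficients proves both identities.
\end{proof}

With $T=1$ and $R=0$ we get $\E\sum_jw_j^2=1$. By \eqref{eq:shift}, $S_n$ is unbiased on $L^1$ and $\E|S_nf|\le\sqrt N\norm f_1$. Since $S_n$ is exact up to degree $n$, we also recover the formula of \cite{EZ},
\begin{equation}\label{eq:EZvar}
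\operatorname{Var}[S_nf]=\sum_{|k|>n}|\hat f(k)|^2,\qquad f\in L^2[0,1].
\end{equation}
This proves the first sentence of the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:EZ}(i)]
By the preceding bound we may assume that $n$ is large and that $f$ takes finitely many values. Let $\beta=2-p\in(0,1]$ and $D=2\lceil\log^4n\rceil$.

\emph{Step 1: Frequency decomposition.}
Let $R$ run through the powers of two in $[2D,n]$, with smallest value $R_0$ and largest value $R_*$. Let $V_R$ be the kernel whose Fourier coefficients are $1$ for $|k|\le n+R$, are $0$ for $|k|\ge n+2R$, and are linear in between. With the Dirac measure $\delta_0$ set
\[
\psi_R=V_{2R}-V_R\quad(R<R_*),\qquad\psi_{R_*}=\delta_0-V_{R_*}.
\]
Then $f=V_{R_0}*f+\sum_R\psi_R*f$. By \eqref{eq:EZvar},
\[
\E|S_n(V_{R_0}*f)-I(f)|\le2\sqrt{R_0}\norm f_1\lesssim\norm f_p.
\]
It thus suffices to fix $R$, write $\psi=\psi_R$ and $K=\lfloor R/(2D)\rfloor$, and show
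\begin{equation}\label{eq:goal}
\E|S_n(\psi*f)|\lesssim K^{\gamma(p)}\norm f_p .
\end{equation}
Note that $R\lesssim K$ and that $\hat\psi(k)=0$ for $|k|\le n+R$. Summing by parts twice shows that $|\psi_R(v)|$ for $R<R_*$, and $|V_R(v)|$ for $R=R_*$, are at most $CR(1+R|v|)^{-2}$ for $|v|\le1/2$.

\emph{Step 2: Exponential moments.}
Define
\[
\kappa(v)=\sum_{k=1}^K\frac{\cos2\pi kv}{k},\qquad
U(u)=\sum_j\kappa(u-X_j)=\sum_{0<|k|\le K}\frac{\sigma_ke_{-k}(u)}{2|k|}.
\]
We have $\kappa(v)=-\log(|v|+1/K)+O(1)$ for $|v|\le1/2$. As $\beta\le1$, it follows that
\begin{equation}\label{eq:kappa}
I(e^{\beta\kappa})\lesssim1,\qquad\int\d|\psi|\lesssim1,\qquad\int e^{-\beta\kappa}\d|\psi|\lesssim K^{-\beta}.
\end{equation}
For all $u,v$ and $|t|\le10\log n$ we claim
\begin{equation}\label{eq:exp}
\E\,e^{tU(u)}\le(eK)^{t^2/4},\qquad
\E\sum_je^{tU(X_j-v)}\lesssim n\,(e^5K)^{t^2/4}.
\end{equation}
The first bound is Lemma~\ref{lem:CUE}(b). For the second, split $[0,1]$ into $N$ equal intervals. On each of them bound $e^{tU}$ by its mean plus its variation. This gives
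\[
\sum_je^{tU(X_j-v)}\le M\int_0^1\big(N+|tU'(u)|\big)e^{tU(u)}\d u .
\]
Apply H\"older's inequality with exponents $2\log n$, $2\log n$ and $(1-1/\log n)^{-1}$ to the three factors. Their norms are $\lesssim1$ by \eqref{eq:M}, $\lesssim n$ by the subgaussian bound $\E\, e^{sU'(u)}\le e^{\pi^2K^2s^2}$ from Lemma~\ref{lem:CUE}(b), and at most $(e^5K)^{t^2/4}$ by the first bound.

Let $\exp_D$ be the Taylor polynomial of $\exp$ of degree $D$, so that
\begin{equation}\label{eq:taylor}
|\exp_D(\zeta)-e^\zeta|\le2^{-D}e^{2|\zeta|},\qquad\zeta\in\mathbb C.
\end{equation}
Let $Q$ be the rectangle $-\beta/2\le\Re z\le p-1$, $|\operatorname{Im}z|\le\log n$. For $z$ on its left side, \eqref{eq:kappa}--\eqref{eq:taylor} give
\[
B_z(v):=\int_0^1\E\big|\exp_D\big(z(U(0)+\kappa(v)-\kappa(y))\big)\big|^2\d y\lesssim K^{\beta^2/4}e^{-\beta\kappa(v)} .
\]
Here the remainder from \eqref{eq:taylor} contributes at most $4^{-D}e^{O(\log^3n)}$, which is smaller than every power of $n$. Since $\beta^2/4-\beta=p^2/4-1$,
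\begin{equation}\label{eq:B}
\int B_z\d|\psi|\lesssim K^{p^2/4-1}.
\end{equation}

\emph{Step 3: An $L^2$ bound.}
For bounded $h$ put $F_zh=S_n\big(\psi*(h\exp_D(zU))\big)$. The argument of $S_n$ is a polynomial in $\sigma$ of order at most $DK\le R/2$. Its coefficients are functions without frequencies $|k|\le n+R$. So Lemma~\ref{lem:identity} applies to each term of $|F_zh|^2$. Replacing $\sigma$ by $\sigma+e(x)-e(y)$ turns $U(u)$ into $U(u)+\kappa(u-x)-\kappa(u-y)$. Therefore $\E|F_zh|^2$ equals
\[
\iint\E\Big|\int h(x-v)\exp_D\big(z(U(x-v)+\kappa(v)-\kappa(x-v-y))\big)\psi({\rm d}v)\Big|^2\d x\d y .
\]
The Cauchy--Schwarz inequality in $v$ and \eqref{eq:B} yield
\begin{equation}\label{eq:L2}
\E|F_zh|^2\lesssim K^{p^2/4-1}\norm h_2^2\qquad\text{for $z$ on the left side of $Q$.}
\end{equation}

\emph{Step 4: An $L^1$ bound.}
We show that
\begin{equation}\label{eq:L1}
\E|F_zh|\lesssim K^{p^2/4}\norm h_1\qquad\text{for all }z\in Q.
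\end{equation}
Since $D$ is even, $\exp_D(t)\ge e^t$ for $t\le0$. For $t\ge0$ we have $\exp_D(t)\ge\max\{1,e^t-2^{-D}e^{2t}\}$. Hence $0<1/\exp_D(t)\le2e^{-t}+2^{1-D}e^{|t|}$ for real $t$. Factor $|\exp_D(zt)|=q_1(t)q_2(t)$ with $q_1(t)=\exp_D(-\beta t/2)$. Then
\[
q_2(t)^2\le8e^{(2\Re z+\beta)t}+2^{7-2D}e^{10|t|\log n}.
\]
As $0\le2\Re z+\beta\le p$, we obtain from \eqref{eq:exp} that
\begin{equation}\label{eq:q}
\E\,q_2(U(u))^2\lesssim K^{p^2/4},\qquad\E\sum_jq_2(U(X_j-v))^2\lesssim nK^{p^2/4}.
\end{equation}
Write $B=B_{-\beta/2}$. If $R<R_*$, then $F_zh=\int h(u)\exp_D(zU(u))\,S_n(\psi(\cdot-u))\d u$. By Lemma~\ref{lem:identity} and \eqref{eq:B},
\[
\E\big[q_1(U(u))^2|S_n(\psi(\cdot-u))|^2\big]=I(|\psi|^2B)\lesssim RK^{p^2/4-1}\lesssim K^{p^2/4}.
\]
Now \eqref{eq:L1} follows from the Cauchy--Schwarz inequality and \eqref{eq:q}.

If $R=R_*$, we combine the Cauchy--Schwarz inequality with the first identity of Lemma~\ref{lem:identity}, \eqref{eq:shift} and \eqref{eq:q} to get
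\begin{equation}\label{eq:abs}
\E\sum_j\big|w_j\,h(X_j-v)\exp_D(zU(X_j-v))\big|\lesssim\norm h_1\big(B(v)\,nK^{p^2/4}\big)^{1/2}.
\end{equation}
Integrating against $|\psi|$ gives \eqref{eq:L1}, by \eqref{eq:B} and $n\lesssim K$.

\emph{Step 5: Interpolation.}
For $p=1$, the bound \eqref{eq:abs} with $v=z=0$ reads $\E\sum_j|w_jf(X_j)|\lesssim n^{1/4}\norm f_1$, which proves (i) directly.

For $p>1$ the origin is an interior point of $Q$. Scale $f\neq0$ such that $\norm f_p^p=K^{-1-p^2/4}$, and let $f_z=f|f|^z$, with $f_z=0$ where $f=0$. By Cauchy's formula,
\[
S_n(\psi*f)=\frac1{2\pi i}\oint_{\partial Q}\frac{e^{z^2}}{z}\,F_zf_z\d z .
\]
On the left side of $Q$ we have $\norm{f_z}_2^2=\norm f_p^p$, and on the right side $\norm{f_z}_1=\norm f_p^p$. By \eqref{eq:L2} and \eqref{eq:L1}, $\E|F_zf_z|\lesssim K^{-1}$ on both. On the horizontal sides $\norm{f_z}_1\le2$ and $|e^{z^2}|\le e^{1-\log^2n}$, so by \eqref{eq:L1} they contribute $O(1/n)$. Altogether
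\[
\E|S_n(\psi*f)|\lesssim K^{-1}=K^{1/p+p/4-1}\norm f_p=K^{\gamma(p)}\norm f_p,
\]
which is \eqref{eq:goal}.
\end{proof}

We turn to the lower bound. Let $z_j=e_1(X_j)$ and $\chi(z)=\prod_j(1-z\overline{z_j})$. By Theorem~\ref{thm:KN} we may assume that $\chi=\Phi^*_{2n+1}$, where $\Phi_0=\Phi_0^*=1$ and
\begin{equation}\label{eq:szego}
\Phi_{k+1}=z\Phi_k-\overline{\alpha_k}\,\Phi_k^*,\qquad\Phi^*_{k+1}=\Phi_k^*-\alpha_kz\Phi_k .
\end{equation}
The $\alpha_k$ are independent. For $k<2n$, $\alpha_k$ has the density $\frac{k+1}\pi(1-|z|^2)^k$ on the unit disc, so $\E|\alpha_k|^2=1/(k+2)$, while $\alpha_{2n}$ is uniform on the unit circle. Let $\mathcal F_n$ be generated by $\alpha_0,\dots,\alpha_{n-1}$.

\begin{lem}\label{lem:anti}
For $\varepsilon>0$ there are $\delta>0$ and $n_0\in\N$ with the following property. Let $n\ge n_0$, let $\Lambda$ be a linear functional on the complex polynomials, and set
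\[
u_k=\Lambda(z^{k-n+1}\Phi_n),\qquad\tau^2=\frac1n\sum_{k=n}^{2n-1}|u_k|^2+|u_{2n}|^2 .
\]
Then $\P[\,|\Lambda(\chi)|<\delta\tau\mid\mathcal F_n]\le\varepsilon$.
\end{lem}

\begin{proof}
We condition on $\mathcal F_n$ throughout and assume $\tau>0$. Iterating \eqref{eq:szego} for $k=n,\dots,2n$ gives $\Lambda(\chi)=Y'+Y$. The part $Y'$ comes from $\Phi_n^*$, and each of its terms has equally many conjugated and unconjugated factors $\alpha_k$. The part coming from $\Phi_n$ is
\[
Y=-\sum_{l\ge0}\ \sum_{n\le k_1<\dots<k_{2l+1}\le2n}\alpha_{k_1}\overline{\alpha_{k_2}}\,\alpha_{k_3}\cdots\alpha_{k_{2l+1}}\,u_{k_1-k_2+k_3-\dots+k_{2l+1}} .
\]
The terms of $Y$ are orthogonal, and the alternating sum lies in $[k_1,k_{2l+1}]$. It equals $2n$ only if $l=0$ and $k_1=2n$. For any other value, at most $n^{2l}/(2l)!$ tuples avoid $2n$, and at most $n^{2l-1}/(2l-1)!$ tuples, with $l\ge1$, end in $2n$. Their monomials have second moments at most $n^{-2l-1}$ and $n^{-2l}$, respectively. Thus $\E|Y|^2\le e\tau^2$.

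For an interval $J$ of indices let $Y_J$ be the part of $Y$ with all $k_i\in J$. Let $4\le r\le n$ be an integer. We first find $J$ such that
\begin{equation}\label{eq:J}
\P[\,|Y_J|<\tau/(2r)\,]\le16/\sqrt r .
\end{equation}
If $|u_{2n}|^2\ge\tau^2/2$, take $J=\{2n\}$. Otherwise split $\{n,\dots,2n-1\}$ into $r$ intervals with at most $2n/r$ elements each. One of them, $J$, satisfies $\tau_J^2:=\frac1n\sum_{k\in J}|u_k|^2\ge\tau^2/(2r)$. The terms of $Y_J$ with $l\ge1$ have total second moment at most $\tau_J^2\sum_{l\ge1}(2/r)^{2l}\le6\tau_J^2/r^2$. The real part of $\sum_{k\in J}\alpha_ku_k$ is log-concave, because the densities of the $\alpha_k$ are, and it has variance at least $\tau_J^2/6$. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation. Together with Chebyshev's inequality this gives $\P[|Y_J|<\tau_J/\sqrt r]\le10/\sqrt r+6/r$, and \eqref{eq:J} follows.

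To pass from $Y_J$ to $Y$, replace $\alpha_k$ by $\eta^{h(k)}\alpha_k$, where $|\eta|=1$ and $h(k)=\operatorname{dist}(k,J)$. This preserves the joint distribution and does not change $Y_J$. A term of $Y$ is multiplied by $\eta$ to the power $h(k_1)-h(k_2)+\dots+h(k_{2l+1})$. Now $h(k)=(k-\max J)_++(\min J-k)_+$ is a sum of two non-negative monotone functions. Pairing consecutive terms shows that the alternating sum of each is non-negative, and that both vanish only if all $k_i$ lie in $J$. So $Y$ becomes a polynomial in $\eta$ with constant term $Y_J$. By Jensen's formula, the mean of $\log|Y|$ over $\eta$ is at least $\log|Y_J|$. Consequently
\[
\E\big[\log^-(|Y|/\tau)\,\one_{\{|Y_J|\ge\tau/(2r)\}}\big]\le\log(2r)+\E\log^+(|Y|/\tau)\le\log(2r)+2 .
\]
Finally, multiplying $\alpha_n,\dots,\alpha_{2n}$ by a common uniform phase fixes $Y'$ and rotates $Y$. Hence $\P[|Y'+Y|<t|Y|]\le t$ for $t\in(0,1)$. In total,
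\[
\P[\,|\Lambda(\chi)|<t^2\tau\,]\le\frac{16}{\sqrt r}+\frac{\log(2r)+2}{\log(1/t)}+t .
\]
Choose first $r$ large and then $t$ small.
\end{proof}

\begin{prop}\label{prop:weights}
Let $p\in[1,2)$ and $s<\gamma(p)$. Then, with high probability,
\[
\norm w_p:=\Big(\sum_j|w_j|^p\Big)^{1/p}\ge n^s .
\]
\end{prop}

\begin{proof}
Let $\rho=1-\log^6(n+1)/(n+1)$, and let $\langle\cdot\rangle$ denote the mean over the circle $|a|=\rho$.

\emph{Step 1: A generating function.}
Set
\[
G(a)=\sum_j\frac{w_j\overline{z_j}^{\,n+1}}{1-a\overline{z_j}},\qquad\Lambda_a\Big(\sum_kc_kz^k\Big)=\sum_{l\ge0}c_{n+1+l}\,a^l .
\]
Since $S_n$ is exact up to degree $n$, the function $H(a)=\sum_jw_j/(1-a\overline{z_j})$ equals $1+a^{n+1}G(a)$ and is $O(|a|^{-n-1})$ at infinity. Thus $H\chi$ is a polynomial of degree at most $n$, and $G\chi$ is a polynomial. From $\chi=H\chi-a^{n+1}G\chi$ we read off
\begin{equation}\label{eq:G}
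G(a)=-\Lambda_a(\chi)/\chi(a).
\end{equation}
By H\"older's inequality,
\[
|G(a)|^p\le\Big(\sum_j\frac{|w_j|^p}{|1-a\overline{z_j}|}\Big)\Big(\sum_j\frac1{|1-a\overline{z_j}|}\Big)^{p-1}.
\]
For $|a|=\rho$ the second sum is $O(Mn\log n)$, and $M\le2\log n$ with high probability by \eqref{eq:M}. On this event
\begin{equation}\label{eq:Gupper}
\langle|G|^p\rangle\lesssim n^{p-1}\norm w_p^p .
\end{equation}

\emph{Step 2: Reduction to $\Phi_n^*$.}
Fix $\varepsilon>0$ and $|a|=\rho$, and apply Lemma~\ref{lem:anti} to $\Lambda_a$. Here $u_{n-1}=0$, and $u_k-au_{k-1}$ is the coefficient of $z^{2n-k}$ in $\Phi_n$ for $n\le k\le2n$. Hence $\tau\ge\norm{\Phi_n}_2/(2\sqrt n)$, where $\norm{\Phi_n}_2$ is the Euclidean norm of the coefficients. Moreover, \eqref{eq:szego} and $|\Phi_k(a)|\le|\Phi_k^*(a)|$ give
\[
\E\big[|\chi(a)|^2\mid\mathcal F_n\big]\le|\Phi_n^*(a)|^2\prod_{k=n}^{2n}(1+\E|\alpha_k|^2)\le4|\Phi_n^*(a)|^2 .
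\]
By \eqref{eq:G}, the inequality
\[
|G(a)|\ge\frac{\delta\sqrt\varepsilon}{4\sqrt n}\,\frac{\norm{\Phi_n}_2}{|\Phi_n^*(a)|}
\]
therefore fails with conditional probability at most $2\varepsilon$. Measure the set of those $a$ where it fails with the $\mathcal F_n$-measurable density $|\Phi_n^*|^{-p}$. By Markov's inequality, with probability at least $1-4\varepsilon$ this set carries at most half of the mass, and then
\begin{equation}\label{eq:Glower}
\langle|G|^p\rangle\ge\frac12\Big(\frac{\delta\sqrt\varepsilon\,\norm{\Phi_n}_2}{4\sqrt n}\Big)^p\big\langle|\Phi_n^*|^{-p}\big\rangle .
\end{equation}

\emph{Step 3: The size of $\Phi_n^*$.}
The function $b_k=z\Phi_k/\Phi_k^*$ is analytic and bounded by one in the unit disc. We claim that $|b_n|\le3/4$ on $|a|=\rho$ with high probability. By \eqref{eq:szego},
\[
b_{k+1}(a)=a\,\frac{b_k(a)-\overline{\alpha_k}}{1-\alpha_kb_k(a)}=a\big((1-|\alpha_k|^2)b_k(a)+\Delta_k\big).
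\]
Given all moduli $|\alpha_k|$, the $\Delta_k$ are martingale differences, as one sees by expanding the denominator. They satisfy $|\Delta_k|\le5|\alpha_k|$, since the fraction differs from $b_k(a)$ by at most $\min\{2,2|\alpha_k|/(1-|\alpha_k|)\}$. So $b_n(a)$ differs by at most $\rho^n$ from $\sum_{k<n}\theta_k\Delta_k$, where the $\theta_k$ depend only on $a$ and the moduli, and $|\theta_k|\le\rho^{n-k}$.

The sum $\sum_{k<n}\rho^{2(n-k)}|\alpha_k|^2$ has mean $O(\log^{-6}n)$, so it is at most $\log^{-2}n$ with high probability. In that case Azuma's inequality bounds the conditional probability of $|b_n(a)|>1/2$ by $4e^{-c\log^2n}$, with an absolute $c>0$. A union bound over $n^2$ equidistant points and the estimate $|b_n'|\le1/(1-\rho)\le n$ prove the claim.

By Theorem~\ref{thm:KN}, $\tilde\chi=\Phi_n^*(1-\alpha_{2n}b_n)$ is distributed as the polynomial $\chi_{n+1}$ of the appendix. With high probability $|\tilde\chi|/2\le|\Phi_n^*|\le4|\tilde\chi|$ on $|a|=\rho$. Also, $\norm{\Phi_n}_2=\norm{\Phi_n^*}_2\ge\langle|\Phi_n^*|^t\rangle^{1/t}$ for $0<t<2$. We use Corollary~\ref{cor:Lambert} with $t=-p$ and with $t$ close to $2$. For each $\varepsilon'>0$ it gives, with high probability,
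\[
\big\langle|\Phi_n^*|^{-p}\big\rangle\ge n^{p^2/4-\varepsilon'},\qquad\norm{\Phi_n}_2\ge n^{1/2-\varepsilon'} .
\]
Combine this with \eqref{eq:Gupper} and \eqref{eq:Glower}, and note that $p^2/4-p+1=p\gamma(p)$. For small $\varepsilon'$ we obtain $\liminf_n\P[\norm w_p\ge n^s]\ge1-4\varepsilon$. As $\varepsilon$ was arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:EZ}(ii) and (iii)]
Let $i(n)=\lceil\log_2N\rceil$. Suppose that $(q_i)$ is a non-decreasing sequence in $(1,2)$, that $t_n>0$, and that
\begin{equation}\label{eq:hyp}
\frac{i(n)^2\,t_n}{\norm w_{q_{i(n)}}}\to0\quad\text{in probability.}
\end{equation}
We construct an $f$ which lies in $L^p$ for all $1\le p<\sup_iq_i$ and satisfies $\P[|S_nf|\le t_n]\to0$.

Let $g_i$ be a random step function on $16^i$ intervals of equal length, whose values are symmetric stable variables with characteristic function $e^{-|t|^{q_i}}$. All values are independent of each other and of the nodes. Put $f=\sum_ii^{-2}g_i$. If $1\le p<\sup_iq_i$, then $\E\norm{g_i}_p^p$ is bounded for large $i$. Hence the series converges absolutely in $L^p$ almost surely.

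Let $Z_n=\P[\,|S_nf|\le t_n\mid(g_l)_{l\in\N}]$, let $i=i(n)$, and let $\mathcal G_n$ be generated by the $g_l$ with $l\ne i$. Two nodes share an interval of $g_i$ with probability at most $N^216^{-i}\le N^{-2}$. If this does not happen, then, given the nodes and $\mathcal G_n$, the variable $S_nf$ is a constant plus $i^{-2}\norm w_{q_i}$ times a stable variable whose density is at most $1/\pi$. Therefore
\[
\E[Z_n\mid\mathcal G_n]\le N^{-2}+\E\min\{1,\,i^2t_n/\norm w_{q_i}\}\to0 .
\]
Changing one value of $g_i$ changes $Z_n$ by at most $N16^{-i}$, which bounds the probability that its interval contains a node. The Efron--Stein inequality gives $\operatorname{Var}[Z_n\mid\mathcal G_n]\le N^216^{-i}\le N^{-2}$. This is summable, so $Z_n\to0$ almost surely. Almost every realization of $f$ thus has the desired properties.

For (ii), take $q_i=q\in(p,2)$ with $\gamma(q)>s$, and $t_n=2n^s$. Then \eqref{eq:hyp} holds by Proposition~\ref{prop:weights}. For (iii), the same proposition gives $\P[\norm w_q\le i(n)^4]\to0$ for each fixed $q\in(1,2)$. This remains true with $q_{i(n)}$ in place of $q$ if $q_i\uparrow2$ slowly enough. Then \eqref{eq:hyp} holds with $t_n=i(n)$.
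\end{proof}

\begin{rem}
By \eqref{eq:abs} and Proposition~\ref{prop:weights}, $\sum_j|w_j|=n^{1/4+o(1)}$ in probability, although $\sum_jw_j=1$. A median of a fixed odd number of runs does not remove the divergence in (ii) and (iii), since it equals one of the runs.
\end{rem}

\begin{rem}
Let $\vartheta\colon[0,1]^d\to[0,1]$ be an isomorphism of measure spaces. Theorem~\ref{thm:EZ} carries over to the Ermakov--Zolotukhin rule for the orthonormal basis $(e_k\circ\vartheta)_{k\in\mathbb Z}$. So monotonicity cannot be omitted from \cite[Theorem~2.1, Corollaries~2.4 and~2.5]{HR} in any dimension. We make no claim about the rules for algebraic or multivariate trigonometric polynomials.
\end{rem}

\section{The threshold for almost sure convergence of medians}\label{sec:median}

Now let $d\in\N$, and let $(S_n)_{n\in\N}$ be a general method. For $k=2m-1$ we denote by $S_{n,k}f$ the median of $k$ independent copies of $S_nf$. With the Lebesgue measure $\lambda_d$ define
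\[
J_m(f)=\int_0^\infty\big(t\,\lambda_d(|f|>t)\big)^m\d t,\qquad p_k=1+\frac1m=1+\frac2{k+1}.
\]
The condition $J_m(f)<\infty$ describes the Lorentz space $L^{p_k,m+1}$. It contains $L^{p_k}$ and is contained in $L^p$ for all $p<p_k$.

\begin{thm}\label{thm:median}
Let $(S_n)_{n\in\N}$ be linear, monotone and unbiased, assume \eqref{eq:var}, and let $k=2m-1\ge3$.
\begin{itemize}
\item[(i)] If $J_m(f)<\infty$, then $S_{n,k}f\to I(f)$ almost surely, whatever the dependence between different $n$.
\item[(ii)] Assume in addition that $S_nf=\sum_{j=1}^{N_n}w_jf(X_j)$, with nodes and weights $w_j\ge0$ that do not depend on $f$, and with $\E N_n\le Cn$. Let the runs for different $n$ be independent. If $f\ge0$ is integrable and $J_m(f)=\infty$, then for almost every $y\in[0,1]^d$ the periodic translate $f_y=f(\cdot-y)$ satisfies
\[
\limsup_{n\to\infty}S_{n,k}f_y=\infty\quad\text{almost surely.}
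\]
If all weights are at least $c_0/n$ for some $c_0>0$, this holds for every $y$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Let $\varepsilon>0$ and $\pi_n=\P[|S_nf-I(f)|>\varepsilon]$. The median has an error above $\varepsilon$ only if at least $m$ runs do, which has probability at most $\binom km\pi_n^m$. By the Borel--Cantelli lemma it suffices to show $\sum_n\pi_n^m<\infty$.

Set $a_j=2^j\lambda_d(|f|>2^j)$ and $b_j=2^{j/m}a_j$ for $j\ge0$. Then $J_m(f)<\infty$ means $(b_j)\in\ell^m$. For $2^i\le n<2^{i+1}$ split $f$ at the height $2^i$. Apply Chebyshev's inequality and \eqref{eq:var} to the bounded part. To the other part apply Markov's inequality and $\E|S_ng-I(g)|\le2\norm g_1$. With $C'$ depending only on $c$ and $\varepsilon$, this gives
\[
\pi_n\le\frac{4c}{\varepsilon^2n}\norm{f\one_{|f|\le2^i}}_2^2+\frac4\varepsilon\norm{f\one_{|f|>2^i}}_1
\le C'\Big(2^{-i}+\sum_{j<i}2^{j-i}a_j+\sum_{j\ge i}a_j\Big).
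\]
Hence
\[
\Big(\sum_{2^i\le n<2^{i+1}}\pi_n^m\Big)^{1/m}\le C'\Big(2^{-i(1-\frac1m)}+\sum_{j<i}2^{-(i-j)(1-\frac1m)}b_j+\sum_{j\ge i}2^{-\frac{j-i}m}b_j\Big).
\]
Since $m\ge2$, both kernels are summable. By Young's convolution inequality the right-hand side belongs to $\ell^m$ as a sequence in $i$.

(ii) Fix $L\in\N$ and $\theta\in(0,1/2)$. Let $A_n=\{f>LCn/\theta\}$ and $\mu_n=\lambda_d(A_n)$. The sequence $(n\mu_n)$ is bounded because $f$ is integrable, and $\sum_n(n\mu_n)^m=\infty$ because $J_m(f)=\infty$. Define
\[
Z_{n,y}=\sum_jw_j\,\one_{\{w_j\ge\theta/(Cn)\}}\,\one_{A_n+y}(X_j)\le S_n\one_{A_n+y}.
\]
Then $\E Z_{n,y}\le\mu_n$ and $\E Z_{n,y}^2\le\mu_n^2+c\mu_n/n$. Furthermore,
\[
\int_{[0,1]^d}(\mu_n-\E Z_{n,y})\d y=\mu_n\,\E\sum_jw_j\one_{\{w_j<\theta/(Cn)\}}\le\theta\mu_n .
\]
So $E_n=\{y:\E Z_{n,y}\ge\mu_n/2\}$ has measure at least $1-2\theta$. If $Z_{n,y}>0$, then $S_nf_y>L$. For $y\in E_n$ the Cauchy--Schwarz inequality therefore yields
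\[
\P[S_nf_y>L]\ge\P[Z_{n,y}>0]\ge\frac{n\mu_n}{4(n\mu_n+c)}\ge c'n\mu_n,
\]
with $c'>0$ independent of $n$ and $y$.

Let $\Sigma(y)=\sum_n\P[S_nf_y>L]^m$. If $\Sigma$ were bounded on a set $E$ with $\lambda_d(E)>2\theta$, integration over $E$ would give $(\lambda_d(E)-2\theta)\sum_n(c'n\mu_n)^m<\infty$, which is false. Thus $\lambda_d(\Sigma<\infty)\le2\theta$ for every $\theta$, and $\Sigma=\infty$ almost everywhere. If all weights are at least $c_0/n$, then $E_n=[0,1]^d$ for small $\theta$, and $\Sigma=\infty$ everywhere.

The median exceeds $L$ whenever the first $m$ runs do. If $\Sigma(y)=\infty$, the second Borel--Cantelli lemma shows that this happens infinitely often, almost surely. As $L\in\N$ was arbitrary, the claim follows.
\end{proof}

\begin{example}
Latin hypercube sampling and the randomized Frolov method are linear, monotone and unbiased and satisfy \eqref{eq:var}, see \cite[Section~3]{HR}. They use $O(n)$ nodes on average, and their weights are at least $c_0/n$. Suppose they are randomized independently for each $n$. Then, for integrable $f\ge0$ and $k=2m-1\ge3$,
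\[
S_{n,k}f\to I(f)\ \text{almost surely}\quad\Longleftrightarrow\quad J_m(f)<\infty .
\]
For $f(x)=x_1^{-a}$ with $0<a<1$ this is the condition $a<(k+1)/(k+3)$. The median converges almost surely on all of $L^p$ exactly if $p\ge p_k$. In particular, no fixed $k$ suffices for $L^1$.
\end{example}

\begin{rem}
Some assumption on the dependence between different $n$ is needed in (ii). Averages along one iid sequence converge almost surely on $L^1$, and averages along one scrambled $(t,d)$-sequence do so on $L^p$ for all $p>1$, see \cite{OR}.
\end{rem}

\appendix
\section{Auxiliary results}

Here $m\in\N$ is arbitrary, and $X_1,\dots,X_m\in[0,1]$ have the joint density $\frac1{m!}\prod_{j<l}|e_1(x_j)-e_1(x_l)|^2$ of the circular unitary ensemble. Let $\sigma_k=\sum_je_k(X_j)$ and $\chi_m(z)=\prod_j(1-ze_{-1}(X_j))$.

\begin{lem}\label{lem:CUE}
\begin{itemize}
\item[(a)] The $l$-point correlation function is at most $m^l$.
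\item[(b)] For a real trigonometric polynomial $V$ with $I(V)=0$,
\[
\E\exp\Big(\sum_jV(X_j)\Big)\le\exp\Big(\sum_{k\ge1}k|\hat V(k)|^2\Big).
\]
\item[(c)] The expectation of a monomial in $\sigma$ of order at most $m$ does not change if $\sigma_1,\sigma_2,\dots$ are replaced by independent rotation invariant complex Gaussian variables with $\E|\sigma_k|^2=k$, and $\sigma_{-k}$ by their conjugates.
\end{itemize}
\end{lem}

Part (a) is Hadamard's inequality for the determinantal correlation functions. For (b), a consequence of the strong Szeg\H{o} theorem, see \cite{Johansson}. Part (c) is from \cite{DS,DE}.

The next result is due to Killip and Nenciu \cite{KN}. For this ordering of the coefficients see also \cite[Section~2]{CMN}.

\begin{thm}\label{thm:KN}
Let $\alpha_0,\dots,\alpha_{m-2},\eta$ be independent, where $\alpha_k$ has the density $\frac{k+1}\pi(1-|z|^2)^k$ on the unit disc and $\eta$ is uniform on the unit circle. Define $\Phi_k,\Phi_k^*$ for $k\le m-1$ by \eqref{eq:szego}. Then $\Phi_{m-1}^*-\eta z\Phi_{m-1}$ is distributed as $\chi_m$. Moreover, $\Phi_k^*(z)=z^k\overline{\Phi_k(1/\overline z)}$, and on the closed unit disc $\Phi_k^*\ne0$ and $|\Phi_k|\le|\Phi_k^*|$.
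\end{thm}

Lambert \cite[Theorem~1.4 of the arXiv version]{Lambert} proves convergence of powers of $|\chi_m|$ to subcritical Gaussian multiplicative chaos. We only need the total mass.

\begin{thm}\label{thm:Lambert}
Let $r_m=1-(\log m)^6/m$ and $-2<t<2$. Then
\[
\frac{\int_0^1|\chi_m(r_me_1(x))|^t\d x}{\E|\chi_m(r_m)|^t}
\]
converges in distribution to an almost surely positive random variable.
\end{thm}

\begin{cor}\label{cor:Lambert}
Let $0<|t|<2$ and $\varepsilon>0$. Then $\int_0^1|\chi_m(r_me_1(x))|^t\d x\ge m^{t^2/4-\varepsilon}$ with probability tending to one.
\end{cor}

\begin{proof}
For $|z|<1$ write $\chi_m(z)^{t/2}=\exp(-\frac t2\sum_{k\ge1}\sigma_{-k}z^k/k)=\sum_jh_jz^j$. By Lemma~\ref{lem:CUE}(c), for $1\le j\le m/2$ the number $\E|h_j|^2$ is the coefficient of $x^j$ in $(1-x)^{-t^2/4}$. This is at least $c_tj^{t^2/4-1}$. Summing over $j\le1/(1-r_m)$ gives
\[
\E|\chi_m(r_m)|^t=\sum_j\E|h_j|^2r_m^{2j}\ge c_t'(1-r_m)^{-t^2/4}
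\]
for large $m$. Now apply Theorem~\ref{thm:Lambert}.
\end{proof}

\end{document}
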